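\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\clip}{clip}

\title{Lossless Stability Certificates for Transformers\\ at Every Sequence Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer is usually certified as stable by multiplying Lipschitz bounds for its sublayers. We ask how much expressive power this costs. Our main result is that in mean-square (Frobenius) geometry it costs nothing. Consider any map on sequences of bounded tokens that commutes with permutation and repetition and is $1$-Lipschitz at every length. It can be approximated, uniformly over all lengths, by one transformer whose sublayers are each $1$-Lipschitz. For token dimensions $d$ and $m$, width $2(d+m)+7$ suffices, with one uniform-attention head or one ReLU neuron per sublayer. Finite data can be fitted in polynomial size. Worst-token stability can also be certified without loss, provided hidden features are measured in the maximum norm. The block-$\infty$/RMS geometry of recent stability analyses behaves differently. The median of $L$ numbers is $1$-Lipschitz in that geometry, yet its best pathway certificate is $\Theta(L)$, over softmax transformers of any depth, width and number of heads without positional encodings.
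\end{abstract}

\section{Introduction}
\label{sec:intro}

Lipschitz bounds are the main rigorous tool for controlling the sensitivity of a transformer. The end-to-end constant is hard to compute, so one bounds each sublayer and multiplies. We call the product a \emph{certificate}. It can be enormous: \citet{newhouse} report $10^{264}$ for a language model that matches its unconstrained baseline. This raises three questions. Can every stable sequence map be computed by a transformer whose stability is visible layer by layer? Can one such transformer serve all sequence lengths? And does the answer depend on the norm?

Three lines of work bear on these questions. \emph{Sensitivity analyses} bound attention in Frobenius geometry \citep{kim,castin} or in the block-$\infty$/RMS geometry, which takes the largest RMS norm of a token \citep{large,emadi}. They give upper bounds for a given network, and leave open which maps have a good certificate. \emph{Universality theorems for transformers} \citep{yun,fdp} impose no stability constraint, with the exception of \citet{fms}. That paper treats scalar outputs, and obtains the prescribed constants by intersecting the network class with the class of Lipschitz maps, so they are not certified by the weights. \emph{Certified universality} was recently proved for fully connected networks in Euclidean norm \citep{goujon,mfs}, settling a problem of \citet{anil}. This is the one-token case of our first question. Applied to a flattened sequence, it gives a different dense network for each length, without the weight sharing of a transformer.

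\paragraph{Our approach: couplings between sequences.}
A map that ignores order and repetition is stable exactly when it does not increase the cost of any coupling between two sequences. Transport duality turns these constraints into statements about averages of tokenwise functions, and averages are what attention computes. The difficulty is to use them without losing any distance along the way. We do so through many small rotations, each followed by a nonexpansive retraction.

\paragraph{Contributions.}
\textbf{(1) Lossless mean-square certificates.} The uniform limits of layerwise certified transformers are exactly the nonexpansive sequence maps (Theorem~\ref{thm:main}). The width depends on neither accuracy nor length. In particular, any unmasked softmax transformer can be approximated by one whose certificate equals the \emph{true} length-uniform Lipschitz constant of the original (Corollary~\ref{cor:compile}). A second construction has polynomial size on finite data (Theorem~\ref{thm:poly}).

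\textbf{(2) Lossless worst-token certificates.} With features measured in the maximum norm, transformers of width $d+m+4$ approximate every continuous in-context map that is $1$-Lipschitz in the worst token, again at all lengths (Theorem~\ref{thm:max}).

\textbf{(3) A linear loss in block-$\infty$/RMS geometry.} For the median, the best certificate in a class that includes the bounded-domain bounds of \citet{emadi} lies between $L/9$ and $2L$ (Theorem~\ref{thm:median}). Those bounds have no explicit length factor, but the length enters through the weights needed to compute the map.

\section{Geometric Framework}
\label{sec:framework}

\paragraph{Notation.}
Let $\cS_k$ be the set of sequences $Z=(z_1,\dots,z_L)$ in $\R^k$, of all lengths $L\ge1$. Write $\bar z$ for the mean token, $\mu_Z$ for the empirical measure, and $|\cdot|$ for the Euclidean norm. A vector is identified with the constant sequence of any length. Expressions such as $(Z,c)$ append coordinates to each token. All sequence maps preserve length. We use three norms:
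\[
\|Z\|=\Bigl(\frac1L\sum_i|z_i|^2\Bigr)^{1/2},\qquad
\|Z\|_{\infty,\infty}=\max_i|z_i|_\infty,\qquad
\|Z\|_{\infty,2}=\max_i|z_i|.
\]
The first has inner product $\ip\cdot\cdot$ and gives the same Lipschitz constants as the Frobenius norm. The last is the block-$\infty$/RMS norm without its width normalization, whose hidden factors cancel in a product over layers.

\subsection{Stability Across Lengths}

A \emph{coupling} of lengths $L,L'$ is a nonnegative matrix $\pi$ with row sums $1/L$ and column sums $1/L'$. Put
\[
\ip{Z}{Z'}_\pi=\sum_{i,j}\pi_{ij}\,z_i\cdot z'_j,\qquad
\|Z-Z'\|_\pi^2=\sum_{i,j}\pi_{ij}|z_i-z'_j|^2 .
\]
The minimum of $\|Z-Z'\|_\pi$ over $\pi$ is the Wasserstein distance $W_2(\mu_Z,\mu_{Z'})$.

\begin{definition}[Nonexpansive sequence map]
For $\cD\subseteq\cS_d$, a map $F:\cD\to\cS_m$ is \emph{nonexpansive} if $\|F(X)-F(X')\|_\pi\le\|X-X'\|_\pi$ for all $X,X'\in\cD$ and all couplings $\pi$.
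\end{definition}

This is ordinary Lipschitz stability together with the symmetries of unmasked attention. Proofs for this section are in Appendix~\ref{app:framework}.

\begin{lemma}[Couplings encode the symmetries]
\label{lem:couplings}
Let $K\subseteq\R^d$. A map on $K^L$ is nonexpansive if and only if it is permutation equivariant and $1$-Lipschitz for $\|\cdot\|$. A map on $\bigcup_LK^L$ is nonexpansive if and only if it has these properties at every length and commutes with repeating all tokens equally often.
\end{lemma}

\subsection{Certified Transformers}

\begin{definition}[Certified transformer]
For $w\in\R^k$ with $|w|^2\le2$ and $b\in\R$, define the residual sublayers
\[
\mathsf F_{w,b}(Z)_i=z_i-w\ReLU(w\cdot z_i-b),\qquad
\mathsf A_w(Z)_i=z_i-w\,(w\cdot\bar z).
\]
A \emph{certified transformer of width $k$} is a finite composition of these, preceded by an encoder and followed by a decoder. Both are tokenwise affine maps with spectral norm at most one.
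\end{definition}

The map $\mathsf F_{w,b}$ is a one-neuron convex potential layer \citep{meunier}. It projects onto a half-space if $|w|=1$, and reflects one half-space onto the other if $|w|^2=2$. The map $\mathsf A_w$ is a standard residual softmax head of dimension one, with zero query and key matrices. Taking $w=0$ gives the identity, so the two types may be required to alternate.

\begin{lemma}[Validity of the certificate]
\label{lem:valid}
Both sublayers, and hence all certified transformers, are nonexpansive.
\end{lemma}

\section{Lossless Mean-Square Certificates}
\label{sec:main}

\begin{theorem}[Certified universality at all lengths]
\label{thm:main}
Let $K\subset\R^d$ be compact, let $\cD$ be any set of sequences with tokens in $K$, and let $F:\cD\to\cS_m$. Then $F$ is nonexpansive if and only if, for every $\varepsilon>0$, there is a certified transformer $T$ of width $2(d+m)+7$ with
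\[
\sup_{X\in\cD}\|T(X)-F(X)\|\le\varepsilon .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. It moves finitely many sequences along the path $(\cos\phi\,X,\sin\phi\,F(X))$, one sequence at a time. Each move must leave the other sequences fixed, even if they contain the same tokens in different proportions. Kantorovich potentials supply a retraction that tells them apart, and a slow rotation converts it into the required move.

\begin{corollary}[The certificate attains the true constant]
\label{cor:compile}
Let $K\subset\R^d$ be compact.
\begin{enumerate}
\item[(i)] Let $F$ be any composition of unmasked multi-head softmax attention sublayers and tokenwise maps, with $\Lambda=\sup_L\Lip(F;K^L)\in(0,\infty)$ in the norm $\|\cdot\|$. Then $F$ is a uniform limit on $\bigcup_LK^L$ of maps $\Lambda T$ with $T$ certified. No smaller positive factor works.
\item[(ii)] Every $1$-Lipschitz map $K^L\to(\R^m)^L$, equivariant or not, is a uniform limit of certified transformers with one positional coordinate appended to each token.
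\end{enumerate}
\end{corollary}

\begin{remark}[Repeated attention is necessary]
Without constraints, one pooling step suffices for approximation \citep{zaheer}. With them it does not. Take $F(X)_i=\|X\|$ on scalar tokens, and compare the inputs $0$ and $(1,0,\dots,0)$. In a certified transformer the first hidden tokens differ by at most $1$. Each attention sublayer therefore adds at most $2/L$ to the norm of the difference on the remaining tokens, and tokenwise layers add nothing. Accuracy $\varepsilon$ requires that norm to reach $\sqrt{L-1}/L-2\varepsilon$. Taking $L\approx(4\varepsilon)^{-2}$ shows that $\Omega(1/\varepsilon)$ attention sublayers are needed at any width. This is a hybrid argument in the style of \citet{bbbv}.
\end{remark}

\begin{remark}[Post-LN]
LayerNorm with floor $\epsilon_0$, gain $\sqrt{\epsilon_0}$ and no bias is $1$-Lipschitz \citep[Appendix A]{emadi}. On zero-mean vectors it equals $z+O(|z|^3)$. Place a certified transformer in the zero-mean subspace of one more dimension. Scale the encoder and neuron biases by $s$, scale the decoder matrix by $1/s$, and insert this LayerNorm after every sublayer. The certificate is unchanged. Hidden tokens are $O(s)$ uniformly in $L$, so the output changes by $O(s^2)$. Post-LN transformers thus attain the same certificates.
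\end{remark}

The proof of Theorem~\ref{thm:main} uses compactness and gives no depth bound. With more width there is an explicit construction.

\begin{theorem}[Polynomial-size interpolation]
\label{thm:poly}
Let $F$ be nonexpansive on $X^1,\dots,X^r\in\cS_d$, which have distinct empirical measures and $n$ tokens in total. Suppose that distances between distinct token values lie in $[\delta,\Delta]$. For $0<\varepsilon\le1/2$, there is a certified transformer with $T(X^a)=(1-\varepsilon)F(X^a)$ for all $a$. Its width and depth are polynomial in $n,d,m,\Delta/\delta$ and $1/\varepsilon$.
\end{theorem}

\section{Worst-Token Certificates}
\label{sec:worst}

We now take the maximum over tokens. The outcome depends on the norm placed on hidden features. Proofs are in Appendix~\ref{app:worst}.

\subsection{Maximum-Norm Features}

\begin{definition}[Max-certified transformer]
A \emph{max-certified transformer} is a composition of sublayers of two kinds. In a tokenwise sublayer, each output coordinate is the maximum or minimum of two affine forms whose coefficient vectors have $\ell_1$ norm at most one. An attention sublayer is $z_i\mapsto Az_i+B\bar z$, where each row of $[A\ B]$ has $\ell_1$ norm at most one.
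\end{definition}

The tokenwise sublayers are MaxMin layers \citep{anil}. Both kinds are $1$-Lipschitz for $\|\cdot\|_{\infty,\infty}$ at every length. Replacing means by integrals defines an \emph{in-context map} $T(x,\mu)$ with $T(X)_i=T(x_i,\mu_X)$. Let $\cP(K)$ be the probability measures on a compact $K\subset\R^d$, with the weak topology. Let $W_\infty(\mu,\mu')$ be the least $\rho$ for which some coupling is supported on $\{|x-x'|_\infty\le\rho\}$.

\begin{theorem}[Worst-token universality]
\label{thm:max}
Let $\cK\subseteq K\times\cP(K)$ be compact. A map $f:\cK\to\R^m$ is a uniform limit of max-certified transformers if and only if it is continuous and
\begin{equation}
\label{eq:winf}
|f(x,\mu)-f(x',\mu')|_\infty\le\max\{|x-x'|_\infty,\;W_\infty(\mu,\mu')\}.
\end{equation}
Width $d+m+4$ suffices. For continuous $f$ on all of $K\times\cP(K)$, condition \eqref{eq:winf} holds exactly when $X\mapsto(f(x_i,\mu_X))_i$ is $1$-Lipschitz for $\|\cdot\|_{\infty,\infty}$ at every length.
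\end{theorem}

Euclidean input tokens can be handled with more width. For a fine net $\{u_j\}$ of the unit sphere, the encoder $Ex=(u_j\cdot x)_j$ satisfies $(1-\varepsilon)|x|\le|Ex|_\infty\le|x|$, and the theorem applies to $(1-\varepsilon)f$ on the encoded tokens. Sensitivity from block-$\infty$/RMS inputs to $\ell_\infty$ logits can therefore be certified without loss.

\subsection{RMS Features}

For multi-head softmax attention with weights computed from $U$ and values from $V$, write
\[
\mathsf M(U,V)_i=\sum_hW_h\sum_jA_h(U)_{ij}\,v_j .
\]
Here $W_h$ combines the value and output projections of head $h$. There is no mask or positional encoding.

\begin{definition}[Pathway certificate]
\label{def:pathway}
A \emph{pathway certificate} for $\|\cdot\|_{\infty,2}$ is the product of the following charges over the sublayers of a network.
\begin{enumerate}
\item[(a)] An arbitrary tokenwise map is charged its Lipschitz constant.
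\item[(b)] A map $z_i\mapsto Az_i+B\bar z$ is charged its exact length-uniform norm, $\max_{|u|,|v|\le1}|Au+Bv|$.
\item[(c)] A map $Z\mapsto\lambda Z+\mathsf M(g(Z),g(Z))$, with $g$ tokenwise, is charged $|\lambda|+\Lip(g)(c_V+c_A)$. Here $c_V=\max_{|u_h|\le1}|\sum_hW_hu_h|$. The number $c_A$ is a Lipschitz constant of $U\mapsto\mathsf M(U,V)$, valid for all $U,V$ with tokens in a ball that contains the attention inputs that occur.
\end{enumerate}
\end{definition}

The constants $c_V$ and $c_A$ measure the value and attention-weight pathways of \citet{emadi}. The pre-LN and post-LN layer bounds in Section~4 of that paper dominate these charges. The next result applies to them, and to any sharper estimate of $c_V$ or $c_A$.

\begin{theorem}[Linear loss for the median]
\label{thm:median}
Let $L\ge3$ be odd. Suppose that a network as in Definition~\ref{def:pathway} outputs, at each token, the median of $X\in[0,1]^L$ to within $1/4$. Then its pathway certificate is at least $L/9$. Certificate $2L$ is attainable.
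\end{theorem}

\subsection{Discussion}

The median has scalar inputs and outputs, and its worst-token Lipschitz constant is $1$. Theorem~\ref{thm:max}, applied to empirical measures of $L$ points, gives approximations with certificate $1$. The mean-square constant is at most $\sqrt L$. Theorem~\ref{thm:main}, followed by averaging the output tokens, therefore gives a worst-token guarantee of $\sqrt L$. Block-$\infty$/RMS pathway certificates give only order $L$. On this example they are the weakest of the three, even for the sensitivity they are designed to measure.

\section{Conclusion}

Layerwise certification is no obstacle to approximation when tokens and features are both aggregated in $\ell_2$, or both in $\ell_\infty$. In each case one narrow transformer serves all lengths, and content-dependent attention weights are unnecessary. Taking the maximum over tokens and the RMS over features can instead cost a factor proportional to the length.

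\textbf{Limitations.} These are results on representation. They do not show that training finds the networks, and the fixed-width constructions have no depth bound. Content-dependent attention may well be more efficient. Causal masks are not covered. Theorem~\ref{thm:median} excludes positional encodings, and bounds that exploit cancellation between the pathways of a softmax sublayer.

\appendix

\section{Proofs for Section~\ref{sec:framework}: Geometric Framework}
\label{app:framework}

\begin{proof}[Proof of Lemma~\ref{lem:couplings}]
For a nonexpansive map, the diagonal coupling gives the Lipschitz bound and the couplings of zero cost give the symmetries.

Conversely, the squared inequality is linear in $\pi$, so it suffices to check the vertices of the coupling polytope. At equal lengths these are scaled permutation matrices, by Birkhoff's theorem. In general they are rational, say $\pi_{ij}=n_{ij}/n$. List the pair $(x_i,x'_j)$ exactly $n_{ij}$ times. This gives two sequences of length $n$ that are permuted repetitions of $X$ and $X'$. The Lipschitz bound for them is the inequality for $\pi$.
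\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Put $e_{ij}=z_i-z'_j$. The map $\mathsf F_{w,b}$ multiplies $e_{ij}$ by $I-sww^\top$ for some $s\in[0,1]$, and this matrix is a contraction. The $\pi$-mean of $e_{ij}$ is $\bar e=\bar z-\bar z'$. So $\mathsf A_w$ lowers the squared cost by $(2-|w|^2)(w\cdot\bar e)^2\ge0$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}: Mean-Square Certificates}
\label{app:main}

We use finite Kantorovich duality, an instance of linear programming duality. For any matrix $(c_{ij})$,
\begin{equation}
\label{eq:duality}
\max_\pi\sum_{i,j}\pi_{ij}c_{ij}=\min\{\bar\psi+\bar\chi:\ c_{ij}\le\psi_i+\chi_j\text{ for all }i,j\}.
\end{equation}

\subsection{Limits of Certified Maps}

Tokenwise affine isometries may be inserted anywhere in a certified transformer. Indeed, for $O$ orthogonal,
\[
\mathsf F_{w,b}(OZ+t)=O\,\mathsf F_{O^\top w,\,b-w\cdot t}(Z)+t,\qquad
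\mathsf A_w(OZ+t)=O\,\mathsf A_{O^\top w}(Z)+t-w(w\cdot t),
\]
so they can all be moved into the decoder. Two half-space projections set any coordinate to zero.

Let $\cG_k$ be the closure, under pointwise convergence on $\cS_k$, of the finite compositions of sublayers and tokenwise isometries. To keep track of $e$ spare coordinates, define
\[
\cG_k^e=\{G:\cS_k\to\cS_k\ :\ \text{some }\widehat G\in\cG_{k+e}\text{ has }\widehat G(Z,0)=(G(Z),0)\text{ for all }Z\}.
\]
All these maps are nonexpansive. We use three facts.
\begin{itemize}
\item \emph{Compactness.} A sequence in $\cG_k^e$ that is bounded at one input has a subsequence converging pointwise in $\cG_k^e$. To see this, use any coupling to bound the extensions $\widehat G$ at every input. Then apply Arzel\`a--Ascoli, with a diagonal argument over lengths.
\item \emph{Composition.} By equicontinuity, $\cG_k^e$ is closed under composition. If $G\in\cG_k^e$, then $G\times\mathrm{id}\in\cG_{k+j}^e$.
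\item \emph{Restriction.} If $G\in\cG_{k+j}^e$ and $c\in\R^j$, the first $k$ coordinates of $G(Z,c)$ define a map in $\cG_k^{j+e}$. Translate, apply $G$, and set the extra coordinates to zero.
\end{itemize}

A \emph{retraction} onto $C\subseteq\cS_k$ is a map $R$ that takes values in $C$ and fixes each element of $C$. It is \emph{strict at} $o\in\R^k$ if $C$ contains the constant sequences $o$ and $\|R(V)-o\|<\|V-o\|$ for all $V\notin C$. Orthogonal projections onto closed convex sets containing $o$ have this property.

\begin{lemma}[Intersections]
\label{lem:intersect}
If $C_1,\dots,C_r$ have retractions $R_1,\dots,R_r\in\cG_k^e$ that are strict at a common $o$, then $\bigcap_jC_j$ has a retraction in $\cG_k^e$.
\end{lemma}

\begin{proof}
Put $G=R_r\circ\dots\circ R_1$. Its iterates fix $o$, so a subsequence converges to some $R\in\cG_k^e$. This map fixes the intersection. For each $V$, the numbers $\|G^n(V)-o\|$ decrease to a limit, and hence $\|G(R(V))-o\|=\|R(V)-o\|$. No $R_j$ increases the distance to $o$. Strictness thus forces $R(V)\in C_1$, then $R(V)\in C_2$, and so on.
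\end{proof}

\begin{lemma}[One constraint on an average]
\label{lem:average}
Let $g(v)=\max_ja_j\cdot v$ be a maximum of finitely many linear forms on $\R^k$, and let $g(o)<0$. Then $C=\{V:\frac1L\sum_ig(v_i)\le0\}$ has a retraction in $\cG_k^1$ that is strict at $o$.
\end{lemma}

\begin{proof}
Give each token a further coordinate $s_i$, and fix $\kappa>0$. Consider the set $\{\bar s=0\}$ and, for each $j$, the set $\{s_i\ge\kappa\,a_j\cdot v_i\text{ for all }i\}$. Their orthogonal projections are sublayers with $|w|=1$, and are strict at $0$. Lemma~\ref{lem:intersect} gives a retraction $\widehat R_\kappa\in\cG_{k+1}$ onto their intersection.

Let $R_\kappa(V)$ consist of the first $k$ coordinates of $\widehat R_\kappa(V,0)$. It lies in $C$, because $\kappa g(v_i)\le s_i$ and $\bar s=0$ on the intersection. If $V\in C$, set
\[
s_i=\kappa\Bigl(g(v_i)-\frac1L\sum_lg(v_l)\Bigr).
\]
Then $(V,s)$ is fixed by $\widehat R_\kappa$, so $\|R_\kappa(V)-V\|\le\|s\|$, which tends to zero with $\kappa$. Since $R_\kappa(0)=0$ and $C$ is closed, a subsequential limit $R\in\cG_k^1$ is a retraction onto $C$.

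Let $V\notin C$. On sequences $Q$ of the same length, the function $\|R(V)-Q\|^2-\|V-Q\|^2$ is affine, nonconstant, and nonpositive on $C$. It is therefore negative at the interior point $o$.
\end{proof}

These retractions need not be orthogonal projections. The next lemma extracts an orthogonal decomposition from them nonetheless.

\begin{lemma}[Slow rotation]
\label{lem:rotation}
Let $R\in\cG_k^e$ satisfy $R(0)=0$. There is $H\in\cG_k^{k+e}$ such that $H(U+N)=N$ for all sequences $U,N$ of equal length that satisfy
\[
\ip UN=0,\qquad R(tU)=tU\ \ (0\le t\le1),\qquad \ip{R(V)}N\le0\ \text{ for all $V$ of that length.}
\]
\end{lemma}

\begin{proof}
For an integer $J\ge1$, put $\delta=\pi/(2J)$ and define the tokenwise rotation
\[
O(V,Z)=(\cos\delta\,V+\sin\delta\,Z,\ -\sin\delta\,V+\cos\delta\,Z).
\]
Starting from $(V_0,Z_0)=(0,Z)$, let $(V_{j+1},Z_{j+1})=(R\times\mathrm{id})(O(V_j,Z_j))$. Set $H_J(Z)=Z_J$. Then $H_J\in\cG_k^{k+e}$ and $H_J(0)=0$. Let $H$ be a subsequential limit as $J\to\infty$.

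Now take $Z=U+N$. Compare the iterates with
\[
P_j=(\sin(j\delta)\,U,\ N+\cos(j\delta)\,U),\qquad e_j=\|(V_j,Z_j)-P_j\|.
\]
We have $e_0=0$ and $\|Z_j\|\le\|Z\|$. Orthogonality gives $\|N\|\le\|Z\|=\|P_j\|$. Since $R\times\mathrm{id}$ fixes $P_{j+1}$,
\[
e_{j+1}\le\|(V_j,Z_j)-O^{-1}P_{j+1}\|,\qquad
O^{-1}P_{j+1}=P_j-(\sin\delta\,N,\ (1-\cos\delta)N).
\]
The points $O^{-1}P_{j+1}$ and $P_j$ have equal norms, and $\ip{V_j}N\le0$. Expanding the squares gives
\[
e_{j+1}^2-e_j^2\le2\sin\delta\,\ip{V_j}N+2(1-\cos\delta)\ip{Z_j}N\le\delta^2\|Z\|^2 .
\]
Thus $e_J^2\le J\delta^2\|Z\|^2\to0$. As $P_J=(U,N)$, we obtain $H(Z)=N$.
\end{proof}

\begin{lemma}[Moving one sequence]
\label{lem:move}
Let $Z^1,\dots,Z^r,\Xi\in\cS_k$, where $\Xi$ has the length of $Z^1$. Suppose that $\ip\Xi{Z^b}_\pi\le\ip\Xi{Z^1}$ for every $b\ge1$ and every coupling $\pi$. Then some $G\in\cG_k^{k+5}$ fixes every $Z^b$ and sends $Z^1+\Xi$ to $Z^1$.
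\end{lemma}

\begin{proof}
Put $c=\ip\Xi{Z^1}$. For $M>0$ define, in $\cS_{k+2}$,
\[
U=(\Xi,\,-c/M,\,1/M),\qquad N^b=(Z^b,\,M,\,0).
\]
Then $\ip U{N^1}=0$, and $\ip U{N^b}_\pi\le0$ for all $b$ and $\pi$. By \eqref{eq:duality}, after shifting by a constant, there are potentials with
\[
u_i\cdot n^b_j\le\psi^b_i+\chi^b_j,\qquad\bar\psi^b\le0,\qquad\bar\chi^b=0 .
\]
Let $a^b_j=(z^b_j,\,M,\,-M\chi^b_j)$ and $g_b(v)=\max_ja^b_j\cdot v$. Let $C_b$ be the set of sequences on which $g_b$ has nonpositive average. At $o=(0,-1,0)$ we have $g_b(o)=-M$. Lemma~\ref{lem:average} gives retractions onto the $C_b$ that lie in $\cG_{k+2}^1$ and are strict at $o$.

Let $C_0$ be the set of sequences whose last coordinate is the same for all tokens. It contains $o$. Its orthogonal projection replaces that coordinate $t_i$ by $\bar t$, and also lies in $\cG_{k+2}^1$. Indeed, with one spare coordinate, attention with $w=(1,-1)$ sends $(t_i,0)$ to $(t_i-\bar t,\bar t)$. We then zero the first entry and swap the two.

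Lemma~\ref{lem:intersect} now gives a retraction $R\in\cG_{k+2}^1$ onto $C=C_0\cap\dots\cap C_r$. We check two properties of $C$. First, $u_i\cdot a^b_j=u_i\cdot n^b_j-\chi^b_j\le\psi^b_i$, so $tU\in C$ for all $t\ge0$. Second, let $V\in C$ have the length $L$ of $Z^b$, and let $t$ be its constant last coordinate. Then
\[
\ip V{N^b}=\frac1L\sum_jv_j\cdot a^b_j+Mt\,\bar\chi^b\le\frac1L\sum_jg_b(v_j)\le0 .
\]

Lemma~\ref{lem:rotation} therefore applies to $(U,N^1)$ and to each pair $(0,N^b)$. It gives one map $H\in\cG_{k+2}^{k+3}$ with $H(U+N^1)=N^1$ and $H(N^b)=N^b$. Let $G_M(Z)$ consist of the first $k$ coordinates of $H(Z,M,0)$. Then $G_M\in\cG_k^{k+5}$ fixes every $Z^b$, and
\[
\|G_M(Z^1+\Xi)-Z^1\|\le\sqrt{c^2+1}\,/M .
\]
Take a subsequential limit as $M\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Certified Universality}

Necessity follows from Lemma~\ref{lem:valid} by passing to the limit. Assume that $F$ is nonexpansive.

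\paragraph{Reduction to finitely many sequences.}
The space $(\cP(K),W_2)$ is compact. Choose $X^1,\dots,X^r\in\cD$ with distinct empirical measures, such that every $X\in\cD$ has $\|X-X^a\|_\pi\le\varepsilon/3$ for some $a$ and $\pi$. For certified $T$, the triangle inequality in $L^2(\pi)$ gives
\[
\|T(X)-F(X)\|\le\|T(X^a)-F(X^a)\|+2\varepsilon/3 .
\]
It suffices to approximate $F$ on the $X^a$.

\paragraph{Normalization.}
For $\lambda\in(0,1)$ and large $\rho$, put
\[
Y^a=\lambda F(X^a),\qquad h_a=\bigl(\rho^2+\|Y^a\|^2-\|X^a\|^2\bigr)^{1/2},\qquad\widetilde X^a=(X^a,h_a).
\]
Then $\|\widetilde X^a\|^2-\|Y^a\|^2=\rho^2$, and $h_a-\rho\to0$ as $\rho\to\infty$. Define the slack
\[
S^{ab}_\pi=\|\widetilde X^a-\widetilde X^b\|_\pi^2-\|Y^a-Y^b\|_\pi^2
=2\bigl(\rho^2-\ip{\widetilde X^a}{\widetilde X^b}_\pi+\ip{Y^a}{Y^b}_\pi\bigr).
\]
It is at least $(1-\lambda^2)W_2(\mu_{X^a},\mu_{X^b})^2$. So it is always nonnegative, and it is at least some $\gamma>0$ when $a\ne b$. Put $B=\max_a\|\widetilde X^a\|$, which also bounds $\|Y^a\|$.

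\paragraph{Motion.}
Fix $\phi_0\in(0,\pi/4)$ and an integer $J$. Set $\delta=(\pi/2-2\phi_0)/J$, $\phi_j=\phi_0+j\delta$ and $c_j=\cos^j\delta$. In width $k=d+m+1$, define
\[
Z^a_j=c_j\,(\cos\phi_j\,\widetilde X^a,\ \sin\phi_j\,Y^a).
\]
Fix $1\le j\le J$. The angle addition formulas give
\[
\Xi^a:=Z^a_{j-1}-Z^a_j=c_j\tan\delta\,(\sin\phi_j\,\widetilde X^a,\ -\cos\phi_j\,Y^a).
\]
Consequently, for all $a,b,\pi$,
\[
\ip{\Xi^a}{Z^a_j}-\ip{\Xi^a}{Z^b_j}_\pi=\tfrac14c_j^2\tan\delta\,\sin(2\phi_j)\,S^{ab}_\pi\ge0,
\qquad
|\ip{\Xi^a}{\Xi^b}_\pi|\le c_j^2B^2\tan^2\delta .
\]
Take $J$ so large that $\tan\delta\le\gamma\sin(2\phi_0)/(4B^2)$. Since $Z^b_{j-1}=Z^b_j+\Xi^b$, we then also have
\[
\ip{\Xi^a}{Z^b_{j-1}}_\pi\le\ip{\Xi^a}{Z^a_j}\qquad(b\ne a).
\]
Lemma~\ref{lem:move} thus sends $Z^a_{j-1}$ to $Z^a_j$, while fixing $Z^b_j$ for $b<a$ and $Z^b_{j-1}$ for $b>a$. Compose these moves over $a$ and then over $j$. The result is a map $G\in\cG_k^{k+5}$ with $G(Z^a_0)=Z^a_J$ for every $a$.

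\paragraph{Encoding and decoding.}
Encode $X$ as $(X,\rho,0)$, apply $G$, and read the last $m$ coordinates. The encoding of $X^a$ is within $|h_a-\rho|+\phi_0B$ of $Z^a_0$. The output is therefore within that distance of
\[
\lambda\cos\phi_0\,(\cos\delta)^J\,F(X^a).
\]
Choose, in this order, $\lambda$ close to one, $\rho$ large, $\phi_0$ small and $J$ large. Since $(\cos\delta)^J\to1$, the error on every $X^a$ falls below $\varepsilon/3$.

Finally, an extension of $G$ is a pointwise limit of finite compositions in width $2k+5=2(d+m)+7$. One of them keeps the error below $\varepsilon/3$ on these finitely many inputs. \qed

\begin{proof}[Proof of Corollary~\ref{cor:compile}]
For (i), unmasked attention and tokenwise maps commute with permutation and repetition. By Lemma~\ref{lem:couplings}, $F/\Lambda$ is nonexpansive, so the theorem applies. A limit of $\Lambda'$-Lipschitz maps is $\Lambda'$-Lipschitz, which gives minimality.

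For (ii), replace $x_i$ by $(x_i,Mi)$. By Birkhoff's theorem only permutations need checking. The identity is covered by hypothesis. Any other permutation has squared input cost at least $2M^2/L$, which exceeds every squared output cost when $M$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}: Polynomial-Size Interpolation}

Index points by pairs $p=(a,x)$, where $x=x_p$ is a token value of $X^a$. Means count multiplicities, and $\mu_a$ denotes the empirical weight vector of sequence $a$. The coupling that transposes two tokens shows that, within a sequence, outputs are no farther apart than inputs. In particular the target $y_p$ is well defined.

Let $D$ be the matrix of squared distances of a configuration $(z_p)$. It determines the configuration up to isometry. For coefficient vectors $c,c'$ with zero sum,
\begin{equation}
\label{eq:gram}
\Bigl(\sum_pc_pz_p\Bigr)\cdot\Bigl(\sum_pc'_pz_p\Bigr)=-\tfrac12c^\top Dc' .
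\end{equation}
A symmetric matrix $D$ of size at most $n$ with zero diagonal is realizable in $\R^n$ if and only if $c^\top Dc\le0$ for all such $c$ \citep{schoenberg}. We work in width at least $n$. Two moves lead from $D$ to a realizable matrix $D'$.

\paragraph{Feedforward move.}
Suppose that $D'\le D$ entrywise, with differences only in row and column $p$. Realize $D'$ with $z'_q=z_q$ for $q\ne p$. Each such $z_q$ is at least as close to $z'_p$ as to $z_p$. If $z'_p\ne z_p$, folding along their perpendicular bisector makes the move with one sublayer.

\paragraph{Attention move.}
Suppose that $D'=D-\Gamma$, where
\begin{equation}
\label{eq:gauge}
\Gamma_{(a,x),(b,x')}=\varphi_{ab}(x)+\varphi_{ba}(x'),\qquad\varphi_{aa}=0,\qquad\varphi_{ab}\text{ has mean zero on }X^a .
\end{equation}
Write $z_p=u_p+m_a$, with $m_a$ the mean of sequence $a$. Write $z'_p=u'_p+m'_a$ for a realization of $D'$. For $p$ in sequence $a$ and $q$ in sequence $b$,
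\[
(e_p-\mu_a)^\top\Gamma(e_q-\mu_b)=0,\qquad(\mu_a-\mu_b)^\top\Gamma(\mu_a-\mu_b)=0 .
\]
By \eqref{eq:gram}, the vectors $u_p$ and $u'_p$ have the same Gram matrix, and the two families of means have the same distances. After an isometry we may assume that $u'_p=u_p$ and $m'_a=Om_a$, with $O$ orthogonal. Write $O$ as a product of reflections, at most one per dimension. Each is applied to the mean alone by one sublayer $\mathsf A_w$ with $|w|^2=2$.

\paragraph{A nondegenerate start.}
Put $\lambda=\sqrt{1-\varepsilon}$. Consider $n'\le n$ points $v_p\in\R^k$ at mutual distances at least $s$. Apply the isometric embedding $v\mapsto(\lambda v,\eta v,\dots,\eta v)$, with $n'$ copies and $\eta^2=\varepsilon/n'$. In copy $p$, translate and fold the coordinates to get the entrywise absolute value of $\eta(v-v_p)$. By a half-space projection, cap its component along $\mathbf 1/\sqrt k$ at $\kappa=\eta s/\sqrt k$. This component is $0$ at $v_p$ and $\kappa$ at the other points. We have \emph{lifted} the points to $(\lambda v_p,h_p)$, where $|\sum_pc_ph_p|\ge\kappa|c|$ for zero-sum $c$.

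Lift the distinct token values, with constant $\kappa_1$. Use attention to exchange the mean of the $h$ block with that of a new zero block. This gives $(\lambda x,\,h(x)-\bar h_a,\,\bar h_a)$. Distinct empirical measures differ by at least $n^{-2}$ at some atom. Hence all pairs $(a,x)$ are now separated by at least $\min\{\lambda\delta,\kappa_1n^{-2}\}$. A second lift gives points $((1-\varepsilon)x_p,g_p)$ with $|\sum_pc_pg_p|\ge\kappa|c|$ for zero-sum $c$. The ratio $\delta/\kappa$ and the size so far are polynomially bounded.

\paragraph{Interpolation.}
Let $D_0$ be the matrix of this configuration, and $D_1$ that of $((1-\varepsilon)y_p,g_p)$. Each block of $D_0-D_1$ has nonnegative average under every coupling, and the diagonal blocks are entrywise nonnegative. Apply \eqref{eq:duality} to each block with $a<b$, and subtract the means of the potentials. This gives
\[
D_0-D_1=S+\Gamma,
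\]
with $\Gamma$ as in \eqref{eq:gauge} and $S$ symmetric, entrywise nonnegative, and zero on the diagonal. Averaging a block under the product coupling gives $S_{pq}\le n^2\Delta^2$. Any matrix obtained from $S$ by zeroing entries thus has spectral norm at most $n^3\Delta^2$.

Divide the segment from $D_0$ to $D_1$ into $J=\lceil n^3\Delta^2/\kappa^2\rceil$ equal parts. On the segment, $-\frac12c^\top Dc\ge\kappa^2|c|^2$ for zero-sum $c$. In each part, subtract $S/J$ by at most $n$ feedforward moves, treating the remaining entries of one row and column at a time. The norm bound keeps every intermediate matrix realizable. Then subtract $\Gamma/J$ by an attention move. At $D_1$, an isometry and a coordinate projection return $(1-\varepsilon)y_p$. \qed

\section{Proofs for Section~\ref{sec:worst}: Worst-Token Certificates}
\label{app:worst}

\subsection{Proof of Theorem~\ref{thm:max}: Worst-Token Universality}

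\paragraph{Necessity.}
By induction, each hidden state $z(x,\mu)$ is continuous and satisfies \eqref{eq:winf} on $K\times\cP(K)$. For an attention sublayer, integrate over an optimal coupling to see that the two means differ by at most $W_\infty(\mu,\mu')$. Both properties pass to uniform limits.

\paragraph{Separating two contexts.}
Suppose that $W_\infty(\mu,\mu')>\rho>0$, and fix $\delta>0$. Let $A^\rho$ denote the closed $\rho$-neighborhood of a set $A$. The theorem of \citet{strassen} says that $W_\infty(\mu,\mu')\le\rho$ if and only if $\mu(A)\le\mu'(A^\rho)$ for all closed $A$. Take a closed $A\subseteq K$ that violates this inequality, and a finite $\delta$-net $A_0\subseteq A$. Put $r(x)=\min_{a\in A_0}|x-a|_\infty$. We can choose $q$ with
\[
p':=\mu'(r\le\rho)<q<\mu(r\le\delta)=:p .
\]
For any context $\nu$, define $t_0(\nu)=0$ and $t_{j+1}(\nu)=h_\nu(t_j(\nu))$, where
\[
h_\nu(t)=\int\max\bigl\{t-(1-q)\delta,\ \min\{r(x),\,t+q\delta\}\bigr\}\,d\nu(x).
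\]
This is an iteration for a smoothed quantile. Each step takes two tokenwise sublayers, and one attention sublayer that replaces a coordinate by its mean.

The function $h_\mu$ is nondecreasing and $h_\mu(2\delta)\le2\delta+(q-p)\delta$. So $t_j(\mu)\le2\delta$ for all $j$. For $t\le\rho-\delta$ we have $h_{\mu'}(t)\ge t+(q-p')\delta$. So $t_j(\mu')>\rho-\delta$ for some $j$, and then $t_j(\mu')-t_j(\mu)>\rho-3\delta$.

\paragraph{Approximation.}
Call a function \emph{basic} if it equals $cg+b$, where $|c|\le1$ and $g$ is a coordinate of $x$ or one of the functions $t_j$. Let $f$ be one coordinate of the target. By \eqref{eq:winf} and the last paragraph, for any $\xi,\xi'\in\cK$ there is a basic $g_{\xi\xi'}$ with $|g_{\xi\xi'}-f|<\varepsilon$ at both points.

For fixed $\xi$, finitely many of the open sets $\{g_{\xi\xi'}<f+\varepsilon\}$ cover $\cK$. The minimum $g_\xi$ of the corresponding functions is below $f+\varepsilon$ everywhere, and above $f-\varepsilon$ near $\xi$. By compactness again, a maximum of finitely many $g_\xi$ is within $\varepsilon$ of $f$.

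Evaluate these expressions sequentially. Keep $x$ in $d$ coordinates and the running maxima in $m$ coordinates. Four more hold the running minimum, $r$, $t$ and an intermediate value.

\paragraph{Finite sequences.}
Condition \eqref{eq:winf} clearly implies the Lipschitz bound at every length. Conversely, approximate an optimal coupling of $\mu,\mu'$ weakly by empirical measures on its support, with lengths tending to infinity. Append the pair $(x,x')$, apply the Lipschitz bound, and pass to the limit by continuity. \qed

\subsection{Proof of Theorem~\ref{thm:median}: Linear Loss for the Median}

We need a form of the classical S-lemma.

\begin{lemma}
\label{lem:two}
If $|Au+Bv|\le1$ whenever $|u|,|v|\le1$, then some $t\in[0,1]$ satisfies $|Au+Bv|^2\le t|u|^2+(1-t)|v|^2$ for all $u,v$.
\end{lemma}

\begin{proof}
The claim is clear if $A$ or $B$ vanishes. Otherwise, the top eigenvalue of $AA^\top/t+BB^\top/(1-t)$ attains its minimum at some $t\in(0,1)$. The derivative of this matrix in $t$ cannot be definite on the top eigenspace. So that space contains a unit vector $w$ with $|A^\top w|/t=|B^\top w|/(1-t)=:s$. By hypothesis $s=|A^\top w|+|B^\top w|\le1$, and the eigenvalue equals $s^2$. Hence $[A/\sqrt t\ \ B/\sqrt{1-t}]$ is a contraction.
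\end{proof}

\paragraph{Two inputs.}
Write $L=2k+1$. Let $X$ have $k+1$ zeros and $k$ ones, and let $X'$ have $k$ zeros and $k+1$ ones. At each layer a hidden token depends only on its input value. Call the hidden tokens $z_0,z_1$ for $X$ and $z'_0,z'_1$ for $X'$. Define
\[
E=\max_{s\in\{0,1\}}|z_s-z'_s|,\qquad y=|z_1-z_0|/L .
\]
At the input, $E=0$ and $y=1/L$. At the output, $E\ge1/2$.

\paragraph{One sublayer.}
We claim that a sublayer of charge $c$ produces values $E_+,y_+$ with
\begin{equation}
\label{eq:step}
E_+^2\le c^2\bigl(tE^2+(1-t)(E+y)^2\bigr),\qquad y_+\le c\sqrt t\,y
\end{equation}
for some $t\in[0,1]$. We may assume $c>0$, since a sublayer of charge zero gives the same output on both inputs. For type (a), take $t=1$. For type (b), note that $|\bar z-\bar z'|\le E+y$ and apply Lemma~\ref{lem:two} to $A/c$ and $B/c$.

For type (c), put $\ell=\Lip(g)$. First keep the values $z_0,z_1$ and change their multiplicities to those of $X'$. For each head and query value, the odds of attending to type $1$ are multiplied by $((k+1)/k)^2$. Multiplying odds by $\beta^2\ge1$ changes a probability by at most $(\beta-1)/(\beta+1)$, which here is $1/L$. Each of the two output values thus changes by at most $\ell c_Vy$. Changing the values to $z'_0,z'_1$ then contributes at most $cE$. Hence
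\[
E_+\le cE+\ell c_Vy .
\]
Next compare $U=g(Z)$ with the constant sequence $U_0$ at the midpoint of $g(z_0)$ and $g(z_1)$. All tokens of $\mathsf M(U_0,U)$ are equal, and each token of $\mathsf M(U,U)$ is within $c_A\ell|z_1-z_0|/2$ of their common value. Hence
\[
y_+\le(|\lambda|+\ell c_A)\,y .
\]
With $1-t=\ell c_V/c$, these bounds read $E_+\le c(tE+(1-t)(E+y))$ and $y_+\le cty$. They imply \eqref{eq:step}.

\paragraph{Summation over depth.}
Divide $E$ and $y$ at each layer by the product of the preceding charges, so that \eqref{eq:step} holds with $c=1$. Since $1-t\le2(1-\sqrt t)$,
\[
E_+^2-E^2\le(1-t)(2Ey+y^2)\le4E\,(y-y_+)+y^2-y_+^2 .
\]
Let $E_*$ be the largest normalized value of $E$. The normalized $y$ is nonincreasing, so summing up to the layer that attains $E_*$ gives $E_*^2\le4E_*/L+1/L^2$. Thus $E_*\le(2+\sqrt5)/L$. The certificate $\Lambda$ satisfies $\Lambda E_*\ge1/2$, and so $\Lambda\ge L/9$.

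\paragraph{Upper bound.}
Let $\clip$ denote projection onto $[0,1]$. Apply the $4$-Lipschitz map $x\mapsto(\clip(4x-j+1))_{j=1}^4$, and average over tokens to get $u\in\R^4$. Output
\[
\tfrac14\sum_{j=1}^4\clip\bigl(\tfrac12+L(u_j-\tfrac12)\bigr).
\]
The $j$th term is $1$ if the median is at least $j/4$, and $0$ if it is at most $(j-1)/4$. So the error is at most $1/4$. The three charges are at most $4$, $1$ and $L/2$. \qed

\section{Extended Related Work}

\paragraph{Certified fully connected networks.}
\citet{anil} proved universality for MaxMin networks under maximum-norm constraints by a lattice argument. \citet{goujon} and \citet{mfs} proved Euclidean universality for vector-valued maps. We claim no novelty for the one-token case, although our proofs do not use these results.

\paragraph{Comparison with Furuya, Murari and Sch\"onlieb (2026).}
\citet{fms} extend the lattice argument to scalar in-context maps that are Lipschitz in the query and in $W_1$, separating contexts by Kantorovich--Rubinstein duality. They ask for in-context layers with explicit, tractable Lipschitz bounds that retain density. Theorems~\ref{thm:main} and~\ref{thm:max} provide such layers, with vector outputs and fixed width, in the geometries of $W_2$ and $W_\infty$. Theorem~\ref{thm:max} follows their lattice strategy, and its new step is the nonexpansive quantile iteration. Theorem~\ref{thm:main} needs a different method, because coordinatewise maxima of Euclidean nonexpansive maps need not be nonexpansive.

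\paragraph{Geometric ingredients.}
The path $(\cos\phi\,X,\sin\phi\,F(X))$ is the leapfrog motion of the Kneser--Poulsen literature \citep{alexander,bc}. Lemma~\ref{lem:intersect} is the usual compactness argument for cyclic projections. The iteration in Lemma~\ref{lem:rotation} is modeled on the sweeping process of \citet{moreau}. Nonexpansive sequence maps are the empirical counterparts of the law-invariant Lipschitz maps of \citet{css}, and mean-pooling layers go back to \citet{zaheer}.

\paragraph{Limits of soft attention.}
\citet{hahn} showed that changing one token moves the other outputs of a fixed soft-attention network by $O(1/L)$, with a constant that depends on depth and weights. The proof of Theorem~\ref{thm:median} bounds this effect, on nearly balanced inputs, by an absolute constant times the certificate divided by $L$, at any depth.

\end{document}
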